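# Lipschitz Multifunctions between Banach Spaces Are Uniform Limits of Multifunctions Satisfying the Clarke Coderivative Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on the Clarke coderivative implies Lipschitzian stability in arbitrary Banach spaces, but it is far from necessary. We show that it becomes necessary, with the same modulus, after an arbitrarily small enlargement. For every nonzero real Banach space $X$ and every $\varepsilon>0$ we construct one operation on the closed subsets of $X$ that enlarges each set by at most $\varepsilon$. Applied value by value, it turns every closed-valued $L$-Lipschitz multifunction from any Banach space into $X$ into a closed multifunction satisfying the Clarke coderivative condition with constant $L$. Local versions hold for Lipschitz-like multifunctions and for uniformly metrically regular families. The operation can be chosen to preserve inclusions if and only if $\dim X\ge2$.

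## 1. Introduction

Consider Banach spaces $X$ and $Y$, a set $P$ of parameters, and a multifunction $F:X\times P\rightrightarrows Y$. The solutions of $0\in F(x,p)$ form the implicit multifunction
$$G(p):=\{x\in X\mid 0\in F(x,p)\}.\tag{1}$$
Stability of $G$ is commonly derived from an inequality $\|x^*\|\ge\sigma\|y^*\|$ for a coderivative of $F_p:=F(\cdot,p)$. In the basic case $P=Y$ and $F(x,p)=\Phi(x)-p$, the multifunction $G=\Phi^{-1}$ is arbitrary. For the Clarke coderivative and $L=1/\sigma$, the inequality then reads
$$\|p^*\|\le L\|x^*\|\qquad\text{for all }(p^*,x^*)\in N_c((p,x);\operatorname{gph}G).\tag{2}$$

Stability theorems for (1) go back to Robinson [1]. Ledyaev and Zhu [2] used Fréchet coderivatives in smooth spaces, and Lee et al. [3] used normal coderivatives in Asplund spaces. In Asplund spaces the Fréchet analogue of (2) characterizes the Lipschitz-like property; see [4, 5]. Huy et al. [6] treated general Banach spaces by means of the Clarke coderivative. Yang and Xu [7] proposed testing their inequality only at almost nearest points and almost norming functionals. Cuong and Kruger [8] unified sufficient conditions of this type and gave necessary dual conditions for convex graphs.

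Without convexity, (2) is very restrictive. It fails for $G(p)=\{|p|\}$, and for a real-valued Lipschitz function it forces Gâteaux differentiability at every point (compare Rockafellar [9]). This suggests a question that we have not seen raised: *which multifunctions can be approximated by those to which the Clarke coderivative theorems apply?*

The usual methods of regularization do not answer it. Lasry and Lions [10] smoothed Lipschitz functions on Hilbert spaces, and Johanis [11] approximated Lipschitz mappings on separable spaces by uniformly Gâteaux differentiable ones. These results concern single-valued mappings. They also fail on $\ell_\infty$, which has no Lipschitz Gâteaux differentiable bump function [12].

Adding a ball to the values fails already for $G(p)=\{-p,p\}$ on $\mathbb R$. Near $(\varepsilon,0)$, the graph of $G+[-\varepsilon,\varepsilon]$ is $\{|x|\ge p-\varepsilon\}$, which has the Clarke normal $(1,0)$. Smoothing the boundary of the graph, as in Cornet and Czarnecki [13], does not help. The complement still has a component inside the wedge $\{|x|<p\}$, and the normal $(1,0)$ reappears at its leftmost boundary point.

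We prove that there is nevertheless no obstruction. If $P$ and $X$ are Banach spaces and $G:P\rightrightarrows X$ is closed-valued and $L$-Lipschitz, then for each $\varepsilon>0$ there is a closed multifunction $H$ with
$$G(p)+\tfrac{\varepsilon}{14}B_X\subset H(p)\subset G(p)+\varepsilon B_X\qquad(p\in P)$$
that satisfies (2) everywhere with the same $L$. The set $H(p)$ depends only on the set $G(p)$, so the geometry of $P$ plays no role.

Section 2 fixes the terminology and proves three lemmas. Section 3 contains the construction, the converse theorems that follow from it, and the obstruction to monotonicity on the real line.

## 2. Preliminaries

All Banach spaces are real and nonzero. We write $B(x,r)$ for a closed ball, $B_X$ for the closed unit ball, and $t^+$ for $\max\{t,0\}$. Let $\mathcal C(X)$ be the family of closed subsets of $X$, including $\emptyset$, and put $\operatorname{dist}(x,\emptyset)=\infty$. A mapping $R:\mathcal C(X)\to\mathcal C(X)$ is *monotone* if $A\subset A'$ implies $R(A)\subset R(A')$. A function is *flat* at $z$ if its Lipschitz constant on $B(z,r)$ tends to $0$ as $r\downarrow0$.

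The Clarke tangent cone $T_c(a;A)$ consists of the vectors $v$ such that $\operatorname{dist}(a_i+t_iv,A)=o(t_i)$ whenever $A\ni a_i\to a$ and $t_i\downarrow0$. It is a closed convex cone, and its polar is the Clarke normal cone $N_c(a;A)$. The Clarke coderivative and subdifferential are given by
$$x^*\in D_c^*\Phi(x,y)(y^*)\iff(x^*,-y^*)\in N_c((x,y);\operatorname{gph}\Phi),$$
$$x^*\in\partial_cf(x)\iff(x^*,-1)\in N_c((x,f(x));\operatorname{epi}f).$$

Let $P$ and $X$ be Banach spaces. We call $G:P\rightrightarrows X$ *$L$-Lipschitz on $V\times U$* if
$$\operatorname{dist}(x,G(p'))\le L\|p-p'\|\qquad\text{for all }p,p'\in V,\ x\in G(p)\cap U.\tag{3}$$
If $V\times U=P\times X$, we simply say *$L$-Lipschitz*. If (3) holds on a neighborhood of $(p_0,x_0)\in\operatorname{gph}G$, then $G$ is *Lipschitz-like around $(p_0,x_0)$ with modulus $L$*.

A multifunction $H:P\rightrightarrows X$ *satisfies $(C_L)$ on an open set $W\subset P\times X$* if $W\cap\operatorname{gph}H$ is closed in $W$ and inequality (2), written for $H$, holds at each of its points.

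We shall verify $(C_L)$ through a stronger tangential property. We say that $H$ *has property $(T_L)$ at $(\bar p,\bar x)$* if either $(\bar p,\bar x)\notin\operatorname{cl}\operatorname{gph}H$, or $(\bar p,\bar x)\in\operatorname{gph}H$ and there is $u\in X$ with $\|u\|\le L$ such that
$$\operatorname{dist}\big(x_i+t_i\|v\|u,\ H(p_i+t_iv)\big)=o(t_i)\tag{4}$$
whenever $v\in P$, $t_i\downarrow0$, and $\operatorname{gph}H\ni(p_i,x_i)\to(\bar p,\bar x)$. In the second case every vector $(v,\|v\|u)$ is a Clarke tangent, so every Clarke normal satisfies $\|p^*\|\le-\langle x^*,u\rangle\le L\|x^*\|$. Hence $(T_L)$ at all points of $W$ implies $(C_L)$ on $W$.

The first lemma is the known sufficiency of (2). We include its proof because we need neighborhoods that do not depend on $H$.

**Lemma 1** (compare [6, 8]). *If $H$ satisfies $(C_L)$ on an open set containing $B(p_0,r)\times B(x_0,r)$, then $H$ is $L$-Lipschitz on $B(p_0,r/(5L+5))\times B(x_0,r/2)$. In particular, if $H$ satisfies $(C_L)$ on $P\times X$, then it is $L$-Lipschitz.*

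*Proof.* Take $p,p'\in B(p_0,r/(5L+5))$ and $x\in H(p)\cap B(x_0,r/2)$. Fix $K\in(L,L+1)$ and $\kappa\in(0,1-L/K)$. The set $M:=\operatorname{gph}H\cap(B(p_0,r)\times B(x_0,r))$ is complete in the metric $\kappa\|q-q'\|+\|z-z'\|/K$. Ekeland's variational principle, applied to $(q,z)\mapsto\|q-p'\|$, gives $(\hat q,\hat z)\in M$ that satisfies
$$\|\hat q-p'\|+\|\hat z-x\|/K\le\|p-p'\|$$
and minimizes $\varphi(q,z):=\|q-p'\|+\kappa\|q-\hat q\|+\|z-\hat z\|/K$ over $M$.

This point is interior to the product of the balls. Clarke's necessary condition for a local minimum of a Lipschitz function over a set [14, Section 2.4] therefore gives $0\in\partial\varphi(\hat q,\hat z)+N_c((\hat q,\hat z);\operatorname{gph}H)$. If $\hat q\ne p'$, we obtain a normal with $\|p^*\|\ge1-\kappa$ and $\|x^*\|\le1/K$, contrary to (2). Thus $\hat z\in H(p')$ and $\|\hat z-x\|\le K\|p-p'\|$. Let $K\downarrow L$. ∎

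The next lemma provides nets whose connecting segments are in general position.

**Lemma 2.** *Let $\dim X\ge2$, and let $\delta_k:X\to(0,1]$, $k\ge0$, be functions, each bounded away from zero on bounded sets. There are pairwise disjoint sets $S_k\subset X$, with $\operatorname{dist}(x,S_k)<\delta_k(x)$ for all $x$, that have the following properties. For each $n$, let $\mathcal I_n$ be the family of nondegenerate closed segments of length at most $1$ with endpoints in $S_0\cup\dots\cup S_n$.*

*(a) Every $x\in X$ has a neighborhood that meets only members of $\mathcal I_n$ containing $x$.*

*(b) If $\dim X<\infty$, a bounded set meets only finitely many members, and distinct members have at most one common point.*

*(c) If $\dim X=\infty$, distinct members can meet only at a common endpoint, and the lengths of the members meeting a given bounded set are bounded away from zero.*

*Proof.* For integers $k,j\ge0$, put $\rho_{k,j}:=\frac14\inf\{\delta_k(x)\mid\|x\|\le j+1\}$. Choose a maximal $\rho_{k,j}$-separated subset of $\{j\le\|x\|<j+1\}$ and give its points the label $(k,j)$. The number of labelled points is at most the density character $\operatorname{dens}X$. Enumerate them as $(x_\alpha)$ so that each index has fewer than $\operatorname{dens}X$ predecessors, and let $\rho_\alpha$ be the number $\rho_{k,j}$ belonging to the label of $x_\alpha$.

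We choose distinct points $s_\alpha\in B(x_\alpha,2\rho_\alpha)$ recursively, and let $S_k$ consist of those whose label begins with $k$. The distance estimate is then automatic. A bounded part of $S_0\cup\dots\cup S_n$ involves only finitely many labels.

If $\dim X<\infty$, choose $s_\alpha$ different from the earlier points and off the finitely many lines through two of them. Each label occurs finitely often and no three points are collinear. This gives (b), and hence (a).

If $\dim X=\infty$, the closed span $Z_\alpha$ of the earlier points is a proper subspace. By Riesz's lemma there is a unit vector $z$ with $\operatorname{dist}(z,Z_\alpha)\ge1/2$. One of the points $x_\alpha\pm2\rho_\alpha z$ has distance at least $\rho_\alpha$ from $Z_\alpha$; take it as $s_\alpha$. The points $s_\alpha$ are linearly independent. On a bounded part of $S_0\cup\dots\cup S_n$ we have $\rho_\alpha\ge\rho$ for some $\rho>0$, so this part is $\rho$-separated. This proves (c).

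Suppose that (a) fails. Then there are distinct $I_i\in\mathcal I_n$ with $x\notin I_i$, and points
$$y_i=(1-t_i)s_{\beta_i}+t_is_{\alpha_i}\in I_i=[s_{\beta_i},s_{\alpha_i}],\qquad\beta_i<\alpha_i,$$
converging to $x$. We may assume that $t_i\to t$ and that $(\alpha_i)$ is strictly increasing or constant. In the first case $\|y_{i+1}-y_i\|\ge t_{i+1}\rho$. Hence $t=0$ and $s_{\beta_i}\to x$, so eventually $s_{\beta_i}=x$, a contradiction. In the second case $t\ne1$, because $x\notin I_i$. Then $(s_{\beta_i})$ converges and is eventually constant, which contradicts the distinctness of the $I_i$. ∎

For $X=\mathbb R$ we need a form of Whitney's function that is nonconstant on a connected set of critical points [15], with almost optimal Lipschitz constants. A general theory of flat Lipschitz functions is developed in [16]. The proof below uses the periodic corrugations of convex integration [17].

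**Lemma 3.** *For each $\theta\in(0,1)$ there are continuous functions $\mu,g:\mathbb R^2\to\mathbb R$ such that*

*(a) $|\mu(m,h)-m|\le\theta$ and $|g(m,h)-h|\le\theta$, and both differences vanish when $m\in\mathbb Z$;*

*(b) $|\mu(m,h)-\mu(m',h')|\le(1+\theta)|m-m'|+\theta|h-h'|$;*

*(c) $\mu$ is flat at every zero of $g$.*

*Proof.* Start with $\mu_0=m$, $g_0=h$, and $\varepsilon_0=\theta/10$. Suppose that $\varepsilon_k>0$ and smooth functions $\mu_k,g_k$ with bounded gradients are given. Choose $\rho_k\in(0,\varepsilon_k)$ and a smooth $\omega:\mathbb R\to[0,1]$ that vanishes on $[-\rho_k,\rho_k]$ and equals $1$ outside $[-2\rho_k,2\rho_k]$. The distribution function of $\sin2\pi s$ is uniformly continuous, so for small $\rho_k$,
$$\bar\omega(y):=\int_0^1\omega(y-\varepsilon_k\sin2\pi s)\,ds\ge\frac1{1+\varepsilon_k}\qquad(y\in\mathbb R).$$
The smooth function
$$\Omega(s,y):=\int_0^s\Big(\frac{\omega(y-\varepsilon_k\sin2\pi t)}{\bar\omega(y)}-1\Big)dt$$
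is $1$-periodic in $s$. It vanishes for $s\in\mathbb Z$ and for $|y|\ge3\varepsilon_k$. For a positive integer $N$, put
$$\mu_{k+1}:=\mu_k+N^{-1}\Omega(N\mu_k,g_k),\qquad g_{k+1}:=g_k-\varepsilon_k\sin(2\pi N\mu_k).$$
Then
$$\nabla\mu_{k+1}=\frac{\omega(g_{k+1})}{\bar\omega(g_k)}\nabla\mu_k+N^{-1}\partial_y\Omega(N\mu_k,g_k)\nabla g_k.\tag{5}$$
Take $N$ so large that $\mu_{k+1}-\mu_k$ and both components of the last term are bounded by $\varepsilon_k$ in absolute value. Set $\varepsilon_{k+1}:=\rho_k/4$.

Since $\sum_{j\ge k}\varepsilon_j\le2\varepsilon_k$, the sequences converge uniformly to functions $\mu,g$ satisfying (a). By (5), each partial derivative obeys the pointwise estimate
$$|\partial\mu_j|\le e^{2\varepsilon_k}(|\partial\mu_k|+2\varepsilon_k)\qquad(j\ge k).\tag{6}$$
With $k=0$ this gives (b). On the open set $\{|g|<\rho_k/2\}$ we have $|g_{k+1}|<\rho_k$, so $|\partial\mu_{k+1}|\le\varepsilon_k$ by (5). Applying (6) with $k+1$ in place of $k$ gives $|\partial\mu_j|\le3\varepsilon_k$ on this set for all $j>k$. This proves (c). ∎

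## 3. Converse Implicit Multifunction Theorems

We first work at a fixed scale and allow a small loss in the modulus, which may depend on the position.

**Theorem 4.** *Let $X$ be a Banach space and let $\eta:[0,\infty)\to(0,1]$ be nonincreasing. There is a mapping $R:\mathcal C(X)\to\mathcal C(X)$, monotone if $\dim X\ge2$, with the following properties.*

*(a) $A\subset R(A)\subset\{x\mid\operatorname{dist}(x,A)\le5\}$ for all $A\in\mathcal C(X)$.*

*(b) Let $P$ be a Banach space, $V$ a neighborhood of $\bar p\in P$, and $G:P\to\mathcal C(X)$ an $L$-Lipschitz multifunction on $V\times B(\bar x,10)$. Then $R\circ G$ has property $(T_K)$ at $(\bar p,\bar x)$, where $K=(1+\eta(\|\bar x\|))L$.*

*Proof.* In Steps 1–5 we assume that $\dim X\ge2$. Step 6 treats the real line.

*Step 1: the construction.* Put $\theta(x):=\frac14\eta(\lfloor\|x\|\rfloor+2)$. Let $\ell_k:=1$ for $k=0,1,2$, and $\ell_k:=4^{-k-1}/k$ for $k\ge3$. Apply Lemma 2 with
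$$\delta_k(x):=\min\Big\{\ell_3,\ \tfrac14\inf_{B(x,1)}\theta\Big\}\quad(k\le2),\qquad\delta_k:=\ell_{k+1}\quad(k\ge3),$$
and write $S_{-1}:=S_2$.

An *edge of order* $k\ge0$ is a pair $e=(w_e,z_e)\in S_{k-1}\times S_k$ with $\|w_e-z_e\|\le\ell_k$. We call $w_e$ its *tail* and $z_e$ its *head*. Different edges determine different segments, and we identify an edge with its segment. Edges of order at most $2$ are *long*, and the others are *short*. Define
$$(a_e,b_e,c_e):=\begin{cases}\big(4,\ 3+\theta(z_e),\ \theta(w_e)/4\big)&\text{if $e$ is long},\\ \big(4^{-k},\ 4^{-k}/2,\ 4^{-k}/2\big)&\text{if $e$ is short of order $k$}.\end{cases}$$

The *stops* of an edge $e$ of order $k$ are its endpoints and the points it shares with other edges of order at most $k+2$. By Lemma 2 there are finitely many, say $w_e+\xi_j(z_e-w_e)$ with $0=\xi_0<\dots<\xi_m=1$. For $\vartheta=\theta(z_e)$, the function
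$$s\mapsto\frac1{\vartheta(1-\vartheta)}\int_0^s\min\{t,1-t,\vartheta\}\,dt\tag{7}$$
is an increasing $C^1$ bijection of $[0,1]$. Its derivative vanishes at the ends and is at most $(1-\vartheta)^{-1}$. Let $\phi_e$ map each $[\xi_{j-1},\xi_j]$ onto itself by a rescaled copy of (7). Put $\phi_e=0$ on $(-\infty,0]$ and $\phi_e=1$ on $[1,\infty)$.

The $C^1$ curve $\gamma_e:=w_e+\phi_e(\cdot)(z_e-w_e)$ has zero velocity at every stop. Since $(1-\vartheta)^{-2}\le1+4\vartheta$ for $\vartheta\le1/4$, we have for all $s\in\mathbb R$ and $x\in e$
$$\frac{\|\gamma_e'(s)\|}{a_e-b_e}\le\begin{cases}1+\eta(\|x\|)&\text{if $e$ is long},\\ 1/k&\text{if $e$ is short of order $k$}.\end{cases}\tag{8}$$

For $A\in\mathcal C(X)$, put $d_A:=\min\{\operatorname{dist}(\cdot,A),5\}$ and
$$\tau_e(A):=\frac{a_e-d_A(w_e)}{a_e-b_e},\qquad R(A):=\operatorname{cl}\Big(A\cup\bigcup_e\{\gamma_e(s)\mid0\le s\le\tau_e(A)\}\Big).\tag{9}$$
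An edge contributes nothing if $d_A(w_e)>a_e$, and it lies entirely in $R(A)$ if $d_A(w_e)\le b_e$. Property (a) and monotonicity are clear.

*Step 2: three facts about (9).*

(F1) *If $\tau_e(A)\ge0$, there is an edge $e'$ with head $w_e$ such that $d_A(w_{e'})\le b_{e'}-c_e$.*

Suppose first that $e$ is long, so that $w_e\in S_j$ for some $j\in\{0,1,2\}$. Since $\operatorname{dist}(w_e,A)\le4$, there is $x\in B(w_e,1-c_e)$ with $\operatorname{dist}(x,A)\le3+2c_e$. Choose $w\in S_{j-1}$ with $\|w-x\|<c_e$. Then $e'=(w,w_e)$ is a long edge, $b_{e'}=3+4c_e$, and $d_A(w)\le3+3c_e$.

If $e$ is short of order $k$, then $w_e$ is the head of some edge $e'$ of order $k-1$, and
$$d_A(w_{e'})\le4^{-k}+\ell_{k-1}\le b_{e'}-4^{-k}/2.$$

(F2) *If $e$ has order $k$ and meets an edge $e'$ of order $k'\ge k+3$ with $\tau_{e'}(A)\ge0$, then $\tau_e(A)>1$.*

Indeed, $d_A(w_e)\le4^{-k'}+\ell_{k'}+\ell_k<b_e$.

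(F3) *As $\operatorname{dist}(x,A)\to0$, we have $\operatorname{dist}(x,R(A))=o(\operatorname{dist}(x,A))$, uniformly in $x$ and $A$.*

Let $4^{-k-1}/2<\operatorname{dist}(x,A)\le4^{-k}/2$ with $k\ge3$. Choose $w\in S_{k-1}$ with $\|w-x\|\le\ell_k$. It is the tail of an edge of order $k$, and $d_A(w)\le4^{-k}$. Hence $w\in R(A)$, and $\|w-x\|\le(2/k)\operatorname{dist}(x,A)$.

*Step 3: sliding along an edge.* Let $G$ be as in (b). Write $H:=R\circ G$ and $\tau_e(p):=\tau_e(G(p))$. By (3),
$$|d_{G(p)}(w)-d_{G(p')}(w)|\le L\|p-p'\|\qquad(p,p'\in V,\ w\in B(\bar x,3)).\tag{10}$$
Suppose that $p,p'\in V$, $0\le s\le\tau_e(p)$, $\gamma_e(s)\in B(\bar x,1)$, and $L\|p-p'\|\le c_e$. We claim that
$$\gamma_e(s')\in H(p'),\qquad\text{where }s':=s-\frac{L\|p-p'\|}{a_e-b_e}.\tag{11}$$
By (10) we have $s'\le\tau_e(p')$, which settles the case $s'\ge0$. If $s'<0$, then $\gamma_e(s')=w_e$. By (F1) and (10), this point is the head of an edge contained in $H(p')$.

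We may now assume that $(\bar p,\bar x)\in\operatorname{cl}\operatorname{gph}H$. Once $u$ is chosen, it suffices to prove (4) along a subsequence of any given sequences. Put $p_i':=p_i+t_iv$. After moving $x_i$ by at most $t_i^2$, we may assume that either $x_i\in G(p_i)$ or
$$x_i=\gamma_{e_i}(s_i),\qquad0\le s_i\le\min\{1,\tau_{e_i}(p_i)\}.\tag{12}$$
In the latter case, let $s_i'$ be given by (11) for the pair $p_i,p_i'$.

*Step 4: the case $\bar x\in G(\bar p)$.* Here $\bar x\in H(\bar p)$, and we take $u=0$. The numbers $d_i:=\operatorname{dist}(x_i,G(p_i))$ tend to $0$. If $d_i=O(t_i)$ along a subsequence, then $\operatorname{dist}(x_i,G(p_i'))=O(t_i)$ along it, and (F3) gives (4).

Otherwise $d_i/t_i\to\infty$, and (12) holds for large $i$. Let $k_i$ be the order of $e_i$. If $k_i$ has a constant value $k$ along a subsequence, then
$$d_{G(p_i')}(w_{e_i})\le\ell_k+o(1)<b_{e_i}$$
for large $i$, so $x_i\in H(p_i')$. If $k_i\to\infty$, then $d_i\le2\cdot4^{-k_i}$ shows that $t_i=o(c_{e_i})$. Thus (11) applies, and (8) gives
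$$\operatorname{dist}(x_i,H(p_i'))\le L\|v\|t_i/k_i=o(t_i).$$

*Step 5: the case $\bar x\notin G(\bar p)$.* By (10), $d_{G(p)}(x)$ is bounded away from zero near $(\bar p,\bar x)$. Hence only edges of order at most some $n$ contribute to $\operatorname{gph}H$ near this point. By Lemma 2(a), we may restrict attention to the family $\mathcal E$ of such edges that contain $\bar x$. Thus (12) holds with $e_i\in\mathcal E$ for large $i$.

The numbers $c_e$ and $a_e-b_e$ are bounded away from zero on $\mathcal E$, so (11) applies for large $i$. Using it with $p'=\bar p$, together with (8), gives $\operatorname{dist}(x_i,H(\bar p))\to0$. Therefore $\bar x\in H(\bar p)$. For $e\in\mathcal E$, let $\bar s_e\in[0,1]$ be defined by $\gamma_e(\bar s_e)=\bar x$.

Suppose first that some $e\in\mathcal E$, of order $k$, has $\gamma_e'(\bar s_e)\ne0$ and $\tau_e(\bar p)\le1$. Then $\bar x$ is not a stop of $e$. By Lemma 2, $\mathcal E$ is finite, and every other $e'\in\mathcal E$ has order at least $k+3$. By (F2), $\tau_{e'}(\bar p)<0$, so these other edges contribute nothing for $p$ near $\bar p$. Hence $e_i=e$ for large $i$, $s_i\to\bar s_e$, and
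$$\frac{\gamma_e(s_i')-x_i}{t_i}\to\|v\|u,\qquad\text{where }u:=-\frac{L\,\gamma_e'(\bar s_e)}{a_e-b_e}.$$
This proves (4), and $\|u\|\le K$ by (8).

In the remaining case every $e\in\mathcal E$ has $\tau_e(\bar p)>1$ or $\gamma_e'(\bar s_e)=0$, and we take $u=0$. We may assume that the $e_i$ are all equal or pairwise distinct. If they are all equal, then either $x_i\in H(p_i')$ for large $i$, or $\gamma_{e_i}(s_i')-x_i=o(t_i)$.

If they are distinct, then $\dim X=\infty$. By Lemma 2(c), $\bar x$ is an endpoint of each $e_i$, the lengths of the $e_i$ are bounded away from zero, and their only stops are their endpoints. Since $\theta$ takes finitely many values on bounded sets, we may assume that all $\phi_{e_i}$ equal one function $\phi$. We may also assume that $\bar x$ is always the tail or always the head. Then $s_i$ and $s_i'$ both tend to $0$ or both tend to $1$, where $\phi'$ vanishes. Again $\gamma_{e_i}(s_i')-x_i=o(t_i)$. This completes the proof for $\dim X\ge2$.

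*Step 6: the real line.* For $j\in\mathbb Z$, put $\theta_j:=\eta(|j|+7)/10$. On the strip $[j,j+1]\times\mathbb R$, define $\mu$ and $g$ by Lemma 3 with $\theta=\theta_j$. By Lemma 3(a) the definitions agree on common boundaries, and $\mu$ is still flat at each zero of $g$.

Let $\nu$ be affine on each $[j,j+1]$, with $\nu(j)=\min\{\theta_{j-1},\theta_j\}$. Put $q:=\min\{1,\operatorname{dist}(\cdot,\{g\le0\})\}$ and $\zeta(h):=\min\{1,(2-h)^+\}$, and define
$$\psi_\pm(m,h):=m\pm(h-1)^++\zeta(h)\big(\mu(m,h)-m\pm\nu(m)q(m,h)^2\big).\tag{13}$$
Then $\psi_-\le\psi_+$, with strict inequality exactly where $g>0$. Both functions are flat at the zeros of $g$. On the $j$th strip they are $(1+5\theta_j)$-Lipschitz in each variable, and hence for the norm $|m|+|h|$.

Call the components $(\alpha,\beta)$ of $\mathbb R\setminus A$ the *gaps* of $A$. To a bounded gap assign the possibly empty *hole*
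$$\big(\psi_-(m,h),\psi_+(m,h)\big),\qquad m=\frac{\alpha+\beta}2,\quad h=\frac{\beta-\alpha}2-1.\tag{14}$$
If $\beta-\alpha\ge6$, the hole is $(\alpha+2,\beta-2)$, and we use this formula for unbounded gaps too. A nonempty hole (14) has $h\ge-1/10$, and $|\psi_\pm-m|\le(h-1)^++1/5$. Thus every hole lies in its gap, at distance at least $1/2$ from $A$. Points of a gap outside its hole are within distance $3$ of $A$. Let $R(A)$ be the complement of the union of the holes. Then (a) holds.

Let $G$ be as in (b), put $H:=R\circ G$, and note that (10) remains valid. If $\operatorname{dist}(\bar x,G(\bar p))<1/2$, then $(\bar p,\bar x)$ is interior to $\operatorname{gph}H$, and there is nothing to prove. Otherwise, for $p$ near $\bar p$, let $(\alpha(p),\beta(p))$ be the intersection of $(\bar x-10,\bar x+10)$ with the gap of $G(p)$ containing $\bar x$. This truncation does not change the hole inside $B(\bar x,1)$.

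The functions $\alpha$ and $\beta$ are $L$-Lipschitz near $\bar p$. Indeed, if $\beta(p)<\bar x+10$, then $\beta(p)\in G(p)$. So $G(p')$ has a point within $L\|p-p'\|$ of $\beta(p)$, and this point lies to the right of $\bar x$ when $p,p'$ are near $\bar p$. Hence $\beta(p')\le\beta(p)+L\|p-p'\|$, an inequality that is trivial if $\beta(p)=\bar x+10$. The argument for $\alpha$ is symmetric.

Define $m(p)$ and $h(p)$ by (14), and put $f_\pm(p):=\psi_\pm(m(p),h(p))$. We have $|m(p)-\bar x|\le5$, and increments satisfy $|\Delta m|+|\Delta h|=\max\{|\Delta\alpha|,|\Delta\beta|\}$. Thus $f_\pm$ are $K$-Lipschitz near $\bar p$. Near $(\bar p,\bar x)$, the graph of $H$ is
$$\{(p,x)\mid x\le f_-(p)\}\cup\{(p,x)\mid x\ge f_+(p)\},$$
so it is locally closed.

Suppose that $(\bar p,\bar x)$ belongs to it, and let $\bar g:=g(m(\bar p),h(\bar p))$. If $\bar g>0$, only one of the two sets occurs near this point, and (4) holds with $u=-K$ or $u=K$, respectively. If $\bar g<0$, the point is interior to the graph. If $\bar g=0$, both $f_\pm$ are flat at $\bar p$, and (4) holds with $u=0$. ∎

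**Remark 5.** In (9) the short edges become so dense near $G(p)$ that points of $G(p)$ need not move, to first order, when $p$ changes. All motion takes place along edges, and different pieces meet only at zero velocity. Each segment grows from one end only, so no collision occurs between two pieces of the same segment. The real line has no room for such one-way edges. There a hole must close at a point that travels with the parameter while having zero velocity, and Lemma 3 makes this possible.

We now remove the loss in the modulus. This is our main result.

**Theorem 6.** *Let $X$ be a Banach space and let $\varepsilon>0$. There is a mapping $R_\varepsilon:\mathcal C(X)\to\mathcal C(X)$, monotone if $\dim X\ge2$, such that*
$$A+\tfrac{\varepsilon}{14}B_X\subset R_\varepsilon(A)\subset A+\varepsilon B_X\qquad(A\in\mathcal C(X))\tag{15}$$
*and the following holds for every Banach space $P$. If $G:P\to\mathcal C(X)$ is $L$-Lipschitz on $V\times B(\bar x,\varepsilon)$, where $V$ is a neighborhood of $\bar p$, then $R_\varepsilon\circ G$ has property $(T_L)$ at $(\bar p,\bar x)$. In particular, if $G$ is $L$-Lipschitz, then $R_\varepsilon\circ G$ satisfies $(C_L)$ on $P\times X$.*

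*Proof.* By a homothety of $X$ we may assume that $\varepsilon=14$. Put $\pi(x):=\|x\|x/(1+\|x\|)$, so that $\|\pi(x)-x\|<1$. If $r=\|x\|\ge r'=\|x'\|$, then
$$\|\pi(x)-\pi(x')\|\le\frac{r\|x-x'\|}{1+r}+\frac{(r-r')r'}{(1+r)(1+r')}\le\Big(1-\frac1{(1+r)^2}\Big)\|x-x'\|.\tag{16}$$
Let $R$ be given by Theorem 4 for $\eta(t):=(t+16)^{-2}$, and define
$$Q(A):=\operatorname{cl}(\pi(A)+2B_X),\qquad R_{14}:=R\circ Q.$$
The mapping $Q$ is monotone, and $A+B_X\subset Q(A)\subset\{\operatorname{dist}(\cdot,A)\le3\}$. Together with Theorem 4(a), this gives (15).

Shrink $V$ so that $L\operatorname{diam}V<1$. Let $p,p'\in V$ and $x\in Q(G(p))\cap B(\bar x,10)$. Then $x=\lim(\pi(y_i)+z_i)$ with $y_i\in G(p)\cap B(\bar x,14)$ and $\|z_i\|\le2$. Choose $y_i'\in G(p')$ with $\|y_i-y_i'\|\le L\|p-p'\|+1/i$. For large $i$, both points have norm at most $\|\bar x\|+15$. By (16),
$$\operatorname{dist}(x,Q(G(p')))\le(1-\eta(\|\bar x\|))L\|p-p'\|.$$
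Apply Theorem 4(b) to $Q\circ G$ and use $(1+\eta)(1-\eta)\le1$. ∎

**Remark 7.** The approximation theorems in [10, 11] combine the values of a mapping at different points and need hypotheses on its domain. Theorem 6 needs no smoothness or separability of either space, and no convexity or compactness of the values. On the other hand, it produces set-valued approximations even when $G$ is single-valued. As noted in the Introduction, this cannot be avoided for $P=\ell_\infty$.

**Theorem 8.** *Let $P$ and $X$ be Banach spaces, let $G:P\rightrightarrows X$ have closed values, and let $L\ge0$.*

*(a) $G$ is $L$-Lipschitz if and only if it is a uniform limit, in the Hausdorff distance, of multifunctions $H_n$ satisfying $(C_L)$ on $P\times X$. The $H_n$ can then be chosen so that $H_{n+1}(p)\subset H_n(p)$ and $G(p)=\bigcap_nH_n(p)$ for all $p$.*

*(b) $G$ is Lipschitz-like around $(p_0,x_0)\in\operatorname{gph}G$ with modulus $L$ if and only if $(p_0,x_0)$ has an open neighborhood $W$ with the following property: for every $\varepsilon>0$, some multifunction $H$ satisfies $(C_L)$ on $W$ and $G(p)\subset H(p)\subset G(p)+\varepsilon B_X$ for all $p$.*

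*Proof.* (a) If $G$ is $L$-Lipschitz, take $H_n:=R_{14^{-n}}\circ G$ and use Theorem 6. Conversely, each $H_n$ is $L$-Lipschitz by Lemma 1, and this property passes to uniform limits.

(b) Let $G$ be $L$-Lipschitz on $B(p_0,2r)\times B(x_0,2r)$. Take $W:=\operatorname{int}(B(p_0,r)\times B(x_0,r))$ and $H:=R_{\min\{\varepsilon,r\}}\circ G$.

Conversely, Lemma 1 gives a neighborhood $V\times U$ of $(p_0,x_0)$, independent of $\varepsilon$, on which $H$ is $L$-Lipschitz. For $p,p'\in V$ and $x\in G(p)\cap U$,
$$\operatorname{dist}(x,G(p'))\le\operatorname{dist}(x,H(p'))+\varepsilon\le L\|p-p'\|+\varepsilon.$$
Let $\varepsilon\downarrow0$. ∎

**Remark 9.** The necessary Clarke coderivative conditions in [8] require a convex graph, whereas Theorem 8 applies to all closed-valued multifunctions. The idea of testing a mapping through derivatives of its uniform approximations goes back to Warga's derivative containers [18]. Pang [19] estimated convexified coderivatives of limits of multifunctions in finite dimensions. The new part of Theorem 8 is the existence of the approximations.

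**Theorem 10.** *Let $X$ and $Y$ be Banach spaces, $P$ a set, and $F:X\times P\rightrightarrows Y$ a multifunction such that each $F_p$ is closed. Let $G$ be given by (1). Suppose that $x_0\in X$, $r>0$, $\sigma>0$, and*
$$\sigma\operatorname{dist}(x,F_p^{-1}(y))\le\operatorname{dist}(y,F_p(x))\qquad(p\in P,\ x\in B(x_0,2r),\ y\in B(0,2r)).\tag{17}$$
*Then for each $\varepsilon\in(0,r)$ there is $\widetilde F:X\times P\rightrightarrows Y$ such that, for all $p\in P$,*

*(a) $\widetilde F_p$ is closed, and $\operatorname{gph}F_p\subset\operatorname{gph}\widetilde F_p\subset\operatorname{cl}\big(\operatorname{gph}F_p+\varepsilon B_X\times\{0\}\big)$;*

*(b) $\|x^*\|\ge\sigma\|y^*\|$ whenever $x\in B(x_0,r)$, $y\in\widetilde F_p(x)\cap B(0,r)$, and $x^*\in D_c^*\widetilde F_p(x,y)(y^*)$;*

*(c) the implicit multifunction $\widetilde G$ of $\widetilde F$ satisfies $\widetilde G(p)\cap B(x_0,r)=R_\varepsilon(G(p))\cap B(x_0,r)$.*

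*Proof.* Define $\operatorname{gph}\widetilde F_p:=\operatorname{cl}\{(x,y)\mid x\in R_\varepsilon(F_p^{-1}(y))\}$. Then (a) follows from (15). By (17), $F_p^{-1}$ is $(1/\sigma)$-Lipschitz on $B(0,2r)\times B(x_0,2r)$. By Theorem 6, $R_\varepsilon\circ F_p^{-1}$ satisfies $(C_{1/\sigma})$ on the interior of $B(0,2r)\times B(x_0,2r-\varepsilon)$. In particular, taking the closure adds no points there. This proves (b) and (c). ∎

**Remark 11.** Conclusions (a) and (b) imply hypotheses (i) and (ii) of [7, Theorem 3], with the same $\sigma$. Assumption (17) concerns all right-hand sides near $0$. We do not claim a converse when the estimate is known only for $y=0$.

We have also not used [7, Theorem 3] for the sufficiency part of Theorem 8. Its hypothesis (ii) lets the tolerance $\delta$ tend to zero separately at each $x$, and in that form it is insufficient when $Y$ is infinite-dimensional. To see this, let $X=\mathbb R$, $Y=L_2(\mathbb R)$, and $x_0=0$, and let $P$ be a singleton. Let $e(t)$ be the translate by $t$ of a Gaussian of norm one. Put $F(0):=\{0\}$ and $F(x):=\{f(x)\}$, where
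$$f(x):=(x-2^{-k}+4^{-k})\,e\big(1/(x-2^{-k})\big)\qquad(2^{-k}<x\le2^{-k}+4^{-k},\ k\ge1),$$
and let $F(x)$ be empty elsewhere.

The graph is closed. For $x\ne0$ in the domain, $(-1,-f'(x))$ is a Clarke tangent, so every coderivative element satisfies $x^*\ge\langle y^*,f'(x)\rangle$. The right side tends to $1$ as $y^*$ tends to $f(x)/\|f(x)\|$. Hence (ii) holds with $\sigma=1$. However, on the $k$th interval we have $\|f(x)\|\le2\cdot4^{-k}$ and $\operatorname{dist}(x,F^{-1}(0))>2^{-k}$.

The next theorem shows that the restriction on monotonicity in Theorem 6 is necessary, even if an arbitrary loss in the modulus is allowed.

**Theorem 12.** *Let $\varepsilon>0$, and let $R:\mathcal C(\mathbb R)\to\mathcal C(\mathbb R)$ be monotone with $A\subset R(A)\subset A+[-\varepsilon,\varepsilon]$ for all $A$. Then there is a Lipschitz multifunction $G:\mathbb R^2\to\mathcal C(\mathbb R)$ such that $R\circ G$ does not satisfy $(C_K)$ on $\mathbb R^2\times\mathbb R$ for any $K$.*

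*Proof.* Assume the contrary, and give $\mathbb R^2$ the sum norm. The multifunction $A(m,h):=\{x\mid|x-m|\ge h\}$ is $1$-Lipschitz. Hence $H:=R\circ A$ is closed and, by Lemma 1, $K$-Lipschitz for some $K$. The open sets $O(m,h):=\mathbb R\setminus H(m,h)$ satisfy
$$\{x\mid|x-m|<h-\varepsilon\}\subset O(m,h)\subset\{x\mid|x-m|<h\},\tag{18}$$
$$O(m,h)\subset O(m',h')\qquad\text{if }h'-h\ge|m-m'|.\tag{19}$$

Each $O(m,h)$ is an interval or is empty. Otherwise there are $x<z$ in $O(m,h)$ such that $H(m,h)$ meets $(x,z)$. Consider the set of $h'\ge h$ for which $H(m,h')$ meets $[x,z]$. It is closed by compactness. It is also relatively open, because $x,z\notin H(m,h')$ and $H$ is Lipschitz. It therefore equals $[h,\infty)$, contrary to (18).

Put $\chi(m):=\sup\{h\mid O(m,h)=\emptyset\}\in[0,\varepsilon]$. By (19), $\chi$ is $1$-Lipschitz, and $H(m,\chi(m))=\mathbb R$ by closedness. For $q>0$, write
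$$O(m,\chi(m)+q)=(\alpha_q(m),\beta_q(m)).$$
The argument for the ends of a gap in Step 6 shows that $\alpha_q$ and $\beta_q$ are $2K$-Lipschitz. The midpoint of this interval lies within $Kq$ of $H(m,\chi(m)+q)$, so $\beta_q-\alpha_q\le2Kq$. The intervals are nested, and thus $\alpha_q$ and $\beta_q$ converge uniformly to one Lipschitz function $c$ as $q\downarrow0$. By (18), $|c(m)-m|\le\varepsilon$. Hence $c$ is not constant, and $c'(m_0)$ exists and is nonzero at some $m_0$.

Now consider the Lipschitz multifunction
$$G(p,q):=A\big(m_0+|p|,\ \chi(m_0+|p|)+q\big).$$
By assumption, $H_1:=R\circ G$ satisfies some $(C_{K_1})$, so it is Lipschitz. The Clarke tangent cone to its graph at $((0,0),c(m_0))$ contains a vector $((1,0),u)$. Otherwise, separating this cone from the compact set $\{(1,0)\}\times[-K_1,K_1]$ would give a normal violating (2). Consequently, for each $\kappa>0$,
$$\operatorname{dist}(x+tu,H_1(p+t,q))\le\kappa t$$
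for all graph points $((p,q),x)$ near $((0,0),c(m_0))$ and all small $t>0$.

Apply this with $x=\beta_q(m_0+|p|)$ and $q>0$. Since $\alpha_q<\beta_q$, the upper right Dini derivative of $p\mapsto\beta_q(m_0+|p|)$ is at most $u+\kappa$. Likewise, the lower right Dini derivative of $p\mapsto\alpha_q(m_0+|p|)$ is at least $u-\kappa$. Both bounds hold on an interval around $0$ that is independent of small $q$.

Integrating and letting $q\downarrow0$, we find that all difference quotients of $p\mapsto c(m_0+|p|)$ on this interval lie in $[u-\kappa,u+\kappa]$. Since $\kappa$ is arbitrary, $c'(m_0)=u=-c'(m_0)$, a contradiction. ∎

When $\dim X\ge2$, monotonicity allows us to apply Theorem 6 to epigraphs.

**Corollary 13.** *Let $X$ be a Banach space with $\dim X\ge2$, let $f:X\to[0,\infty]$ be lower semicontinuous, and let $\sigma>0$. Suppose that*
$$\sigma\operatorname{dist}(x,\{f\le c\})\le f(x)-c\qquad\text{whenever }0<c<f(x)<\infty.\tag{20}$$
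*Then $f$ is the pointwise limit of a nondecreasing sequence of lower semicontinuous functions $f_n:X\to[0,\infty]$ such that $\|x^*\|\ge\sigma$ whenever $0<f_n(x)<\infty$ and $x^*\in\partial_cf_n(x)$.*

*Proof.* By (20), $G(c):=\{f\le c\}$ is $(1/\sigma)$-Lipschitz on $(0,\infty)\times X$. By Theorem 6, $H_n:=R_{14^{-n}}\circ G$ satisfies $(C_{1/\sigma})$ there. The sets $H_n(c)$ increase with $c$ and decrease with $n$. Put
$$f_n(x):=\inf\{c>0\mid x\in H_n(c)\}.$$
Closedness of the graph gives $\{f_n\le c\}=H_n(c)$ for $c>0$. Thus $f_n$ is lower semicontinuous. At positive levels its epigraph is $\operatorname{gph}H_n$ with the coordinates interchanged, so (2) gives the subgradient bound. Finally, (15) yields
$$\inf_{B(x,14^{-n})}f\le f_n(x)\le f(x),$$
and the lower semicontinuity of $f$ gives $f_n(x)\to f(x)$. ∎

**Remark 14.** The distance function to any nonempty closed set satisfies (20) with $\sigma=1$. Thus, when $\dim X\ge2$, all of its Clarke critical points outside the set can be removed by monotone lower semicontinuous approximation, with no loss in the error bound constant.
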